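# Admissible Shifts and Exact Asymptotics of the Parallel Quadratic Programming Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Parallel Quadratic Programming (PQP) algorithm solves the dual of a feasible, strictly convex quadratic program (QP) by a multiplicative update with a diagonal shift. Its convergence theorem requires a sufficiently large shift and gives no rate. Among the nonnegative shifts that leave the diagonal positive, we characterize those for which PQP converges for all feasible data. If the QP is strictly feasible, every such shift works. In both settings we prove that either convergence is linear or the objective error is asymptotic to $\kappa/k^2$, where an auxiliary QP determines $\kappa>0$. If the linear term of the dual has no zero entry, convergence is linear exactly when a strictly complementary solution exists. If none exists, the iterates then have a finite expansion in $1/k$, $1/(k\log k)$, $1/(k\log k\log\log k),\dots$, with at most as many terms as there are weakly active constraints. A control problem for a scalar integrator attains this bound.

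**Keywords:** Quadratic Programming, Model Predictive Control, Multiplicative Updates, Degeneracy.

## 1. INTRODUCTION

Model Predictive Control (MPC) of a constrained linear system requires the solution of a quadratic program (QP) at every sample time. When the sampling interval is short, the solver must be simple, and one needs to know how its error decays.

The PQP algorithm of Brand et al. [2011] multiplies each dual variable by a ratio of two affine functions that contain a diagonal shift $r$. Theorem 1 of that paper asserts monotone convergence to the dual optimum when $r$ is large enough for a certain separable quadratic to majorize the objective. It gives no rate. A remark there states without proof that smaller shifts suffice, sometimes even $r=0$.

The method was developed further by Di Cairano et al. [2013], and a linear rate is reported by Brand and Chen [2011] and Di Cairano and Brand [2013]. Related updates are studied by Sha et al. [2007] and Xiao and Chen [2014]. For nonnegative data, PQP reduces to the image space reconstruction algorithm, whose convergence was proved by Eggermont [1990]. Han et al. [2009] showed that this special case is linearly convergent if the limit is strictly complementary and the reduced Hessian is definite, and that it can be sublinear without strict complementarity.

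Strict complementarity also governs the rate of the replicator iteration (Lyubich et al. [1980]). Tseng et al. [2011] give sublinear upper bounds for first-order affine scaling on QPs. For the entropic Bregman gradient method, Chen and So [2026] prove convergence of bounded iterates for subanalytic objectives, and a linear rate under strict complementarity and a growth condition. To our knowledge, none of these works identifies the admissible shifts of PQP or the form of its error on degenerate problems.

In this paper, we address both questions for the unmodified update on feasible, strictly convex QPs. The dual Hessian may be singular and the dual solution set unbounded.

1. Theorem 1 gives a necessary and sufficient condition on $r$ for convergence for all feasible data. For a strictly feasible QP, every $r\ge0$ that leaves the diagonal positive works.
2. Theorem 2 shows that, for these shifts, the rate is either linear or exactly of order $k^{-2}$ in the objective. It gives the criterion and the constant.
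3. Theorem 3 expands the iterates in iterated logarithms in the sublinear case. It needs a positivity condition, which holds when the dual linear term has no zero entry.

Some of our tools have precedents. The first term of identity (6) below is the quadratic form used by Sha et al. [2007]. Lemma 3.2 is a counterpart, for simultaneous scaled steps, of the absolute convergence of relaxed projections (Güntürk and Thao [2019]). The Appendix uses Volterra's Lyapunov function (Hofbauer and Sigmund [1998]). Iterated logarithms with coefficients from nested QPs were found by Soudry et al. [2018] for gradient descent on separable classification data.

Section 2 states the algorithm and the assumptions. Section 3 proves convergence and Section 4 determines the rate. Section 5 works out two examples, and Section 6 concludes.

## 2. PQP ALGORITHM

### 2.1 Primal and Dual Problems

At each sample time, MPC solves

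$$\min_U\ \tfrac12U^\top\mathcal QU+\mathcal H^\top U\quad\text{s.t.}\quad VU\le W. \tag{1}$$

With $Q=V\mathcal Q^{-1}V^\top$ and $h=W+V\mathcal Q^{-1}\mathcal H$, the dual is

$$\min_{y\ge0}\ F(y)=\tfrac12y^\top Qy+h^\top y. \tag{2}$$

A dual point gives the control $U(y)=-\mathcal Q^{-1}(\mathcal H+V^\top y)$. The gradient $g(y)=Qy+h$ equals the slack $W-VU(y)$.

### 2.2 PQP Update Law

For a shift vector $r\ge0$, let $Q^\pm=\max(\pm Q,0)+\operatorname{diag}(r)$ and $h^\pm=\max(\pm h,0)$, with entrywise maxima. Put $a(y)=Q^-y+h^-$ and $b(y)=Q^+y+h^+$, so that $g=b-a$. Starting from $y^0>0$, PQP iterates

$$y_i^{k+1}=y_i^k\,\frac{a_i(y^k)}{b_i(y^k)}. \tag{3}$$

Write $K(y)=\operatorname{diag}(b_i(y)/y_i)$, $D_k=K(y^k)^{-1}$ and $g^k=g(y^k)$. The step is then

$$d^k=y^{k+1}-y^k=-D_kg^k. \tag{4}$$

### 2.3 Assumptions

**Assumption 1:** $\mathcal Q\succ0$ and (1) is feasible. Thus $Q\succeq0$ and (2) attains its minimum $F^*$.

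**Assumption 2:** $Q_{ii}+r_i>0$ for all $i$. Thus $0<(D_k)_{ii}\le(Q_{ii}+r_i)^{-1}$.

Both assumptions are made by Brand et al. [2011]. We replace their lower bound on $r$ as follows. Call a nonzero $v\ge0$ with support $Z$ *undamped* if $Qv=0$, $r_Z=0$, and there are signs $\sigma_i=\pm1$ with $\sigma_i\sigma_jQ_{ij}\ge0$ for all $i,j\in Z$.

**Assumption 3:** No undamped vector $v$ satisfies $h^\top v=0$.

This holds in each of the following cases.

- *All entries of $r$ are positive.*
- *$K(y)\succeq Q$ for all $y>0$*, which is the property that the shift of Brand et al. [2011] provides. Indeed, let $v$ be undamped, $x_i=\sigma_iv_i$ and $y=tv+\mathbf 1$. As $t\to\infty$, $x^\top K(y)x\to v^\top Q^+v>0$, whereas $x^\top Qx=2v^\top Q^+v$.
- *$VU<W$ for some $U$.* If $0\ne v\ge0$ and $Qv=0$, then $V^\top v=0$ and $h^\top v=(W-VU)^\top v>0$.

If some $a_i$ is identically zero, then $y_i$ vanishes after one update. It also vanishes in every minimizer, because $g_i(y)\ge Q_{ii}y_i$ and $Q_{ii}>0$. We keep such variables at zero and delete them, so all iterates are positive.

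We use two facts about $Q\succeq0$. First, $x^\top Qx=0$ implies $Qx=0$. Second, the columns of $Q_{SS^c}$ lie in the range of $Q_{SS}$ for every index set $S$. All minimizers $\bar y$ have the same gradient $g^*\ge0$, and

$$F(y)-F^*=\tfrac12(y-\bar y)^\top Q(y-\bar y)+g^{*\top}y. \tag{5}$$

We write $E_k=F(y^k)-F^*$. Constants $C$ and those in $O(\cdot)$ may depend on $Q,h,r,y^0$, but not on $k$.

## 3. PROOF OF CONVERGENCE

The argument has three steps:

1. The step (4) stays uniformly below twice the length that majorization would permit.
2. Any diagonally scaled gradient iteration with this property has finite length.
3. The limit is optimal, while an undamped vector produces a two-cycle for suitable $h$.

**Lemma 3.1.** Under Assumptions 1–3, there is $c\in(0,1)$ such that $Q\preceq2(1-c)K(y)$ for all $y>0$ with $F(y)\le F(y^0)$.

**Proof.** For any $x$, with $|x|$ taken entrywise and $K=K(y)$,

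$$\begin{aligned}x^\top(2K-Q)x={}&2|x|^\top(K-Q^+)|x|+\big(|x|^\top Q^+|x|-x^\top Q^+x\big)\\&+|x|^\top Q|x|+\big(|x|^\top Q^-|x|+x^\top Q^-x\big).\end{aligned} \tag{6}$$

All four terms are nonnegative. For the first, this follows from

$$|x|^\top(K-Q^+)|x|=\sum_i\frac{h_i^+x_i^2}{y_i}+\frac12\sum_{i,j}Q^+_{ij}y_iy_j\Big(\frac{|x_i|}{y_i}-\frac{|x_j|}{y_j}\Big)^2.$$

Suppose the lemma fails. Then there are points $y^m>0$ in the sublevel set and vectors $x^m$ with $(x^m)^\top K(y^m)x^m=1$ for which all four terms tend to zero. The $x^m$ are bounded by Assumption 2. Pass to a subsequence on which $x^m\to x$ and each $y_i^m$ converges in $[0,\infty]$. Then $x^\top Qx=2$, so $v=|x|$ is nonzero. Let $Z$ be its support.

The third term gives $Qv=0$. The second gives $x_ix_j\ge0$ whenever $Q^+_{ij}>0$. The fourth gives $x_ix_j\le0$ whenever $Q^-_{ij}>0$, and in particular $r_Z=0$. Hence $v$ is undamped.

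Split $Z$ into $Z'$, where $y_i^m$ is bounded, and $Z''$, where $y_i^m\to\infty$. Write $v=v'+v''$ accordingly. By (5), $g(y^m)$ is bounded and $g^*_{Z''}=0$.

For $i\in Z'$, the entry $K_{ii}(y^m)\le(x_i^m)^{-2}$ is bounded. So are $b_i=K_{ii}y_i^m$ and $a_i=b_i-g_i$, and hence so is $y_j^m$ whenever $Q_{ij}\ne0$. Therefore $Q_{Z'Z''}=0$, which gives $Qv'=Qv''=0$. It follows that $h^\top v''=g^{*\top}v''=0$ and $h^\top v'=g^{*\top}v'\ge0$.

Finally, the first term of (6) forces $h^+_{Z'}=0$, so $h^\top v'\le0$. Thus $h^\top v=0$, contrary to Assumption 3. ■

By induction, the iterates remain in the sublevel set, and

$$E_k-E_{k+1}=g^{k\top}D_kg^k-\tfrac12d^{k\top}Qd^k\ \ge\ c\,g^{k\top}D_kg^k. \tag{7}$$

**Lemma 3.2.** Under Assumptions 1–3, for an index set $S$ and a finite interval of iterations, put

$$\ell_S=\sum_k\|d_S^k\|_1,\qquad \alpha_k=\sum_{i\in S}|g_i^kd_i^k|,\qquad P=\sum_k\alpha_k.$$

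Then $\ell_S\le C(\sqrt P+P+\ell_{S^c})$, with $C$ independent of the interval.

**Proof.** We may assume $P>0$. Let $R=\sum_k\alpha_k/\|g_S^k\|_\infty$, with $0/0=0$. We first show that

$$R\le C(\sqrt P+P+\ell_{S^c}). \tag{8}$$

We have $g_S^k\in h_S+\operatorname{range}Q_{SS}$. If $h_S$ is not in this range, then $\|g_S^k\|_\infty$ is bounded away from zero and $R\le CP$.

Otherwise, use the norm $\|x\|_*=(x^\top Q_{SS}^\dagger x)^{1/2}$ on the range, and let $\rho_k=\|g_S^k\|_*$. Lemma 3.1 gives $\|g_S^k+Q_{SS}d_S^k\|_*^2\le\rho_k^2-2c\alpha_k$. Hence

$$\rho_{k+1}\le\rho_k-c\,\alpha_k/\rho_k+C\|d^k_{S^c}\|_1. \tag{9}$$

Before the first $k$ with $\rho_k\le\sqrt P$, the terms $\alpha_k/\rho_k$ sum to at most $\sqrt P$. From then on, (9) bounds their sum by $(\sqrt P+C\ell_{S^c})/c$. This proves (8).

We now use induction on $|S|$, the empty case being trivial. Cut the interval into consecutive blocks. A block starting at $k_0$, with $\gamma=\|g_S^{k_0}\|_\infty$, continues as long as $\|g_S^k-g_S^{k_0}\|_\infty\le\gamma/2$. Blocks with $\gamma=0$ contribute nothing to $\ell_S$.

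For any other block, mark its sums by primes and choose $i\in S$ with $|g_i^{k_0}|=\gamma$. Throughout the block, $|g_i^k|\ge\gamma/2$ and $\|g_S^k\|_\infty\le3\gamma/2$. Thus

$$P'\le\tfrac32\gamma R',\qquad \ell'_{\{i\}}\le2P'/\gamma\le3R'.$$

The induction hypothesis for $S\setminus\{i\}$ now gives

$$\ell_S'\le C(\sqrt{P'}+X'),\qquad\text{where } X'=P'+R'+\ell'_{S^c}.$$

If the block is not the last, its steps move $g_S$ by more than $\gamma/2$. Therefore

$$\gamma\le C(\ell_S'+\ell'_{S^c})\le C(\sqrt{\gamma X'}+X').$$

This implies $\gamma\le CX'$, so $\sqrt{P'}\le CX'$ and $\ell_S'\le CX'$. On the last block use $\sqrt{P'}\le\sqrt P$. Summing over the blocks and applying (8) completes the proof. ■

**Theorem 1.**

(a) Under Assumptions 1–3, from any $y^0>0$ the values $F(y^k)$ are nonincreasing, the iterates converge to a minimizer $y^*$ of (2), and

$$\sum_{j\ge k}\|d^j\|\le C\sqrt{E_k}. \tag{10}$$

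(b) Fix $Q\succeq0$ and $r\ge0$ satisfying Assumption 2. The iterates converge to a minimizer for every $y^0>0$ and every $h$ for which (2) has a minimizer if and only if there is no undamped vector.

**Proof.** (a) Apply Lemma 3.2 with $S$ the set of all indices. On any interval starting at $k$, (7) gives $P\le E_k/c$. Since $E_k\le E_0$, we obtain (10), so $y^k$ has a limit $y^*$.

From $y_i^kg_i^k=-b_i(y^k)d_i^k\to0$ we get $y_i^*g_i(y^*)=0$. If $g_i(y^*)<0$, then $y_i^k$ eventually increases, so $y_i^*>0$, a contradiction. Hence $y^*$ satisfies the KKT conditions.

(b) Sufficiency follows from (a), whose proof uses Assumption 1 only through $Q\succeq0$ and the existence of a minimizer.

Conversely, let $v$ be undamped with support $Z$, and put $x_i^\pm=(1\pm\sigma_i/2)v_i$. Choose $h_Z=0$ and $h_j>\max_\pm(Q^-x^\pm)_j$ for $j\notin Z$. Then $F^*=0$, while $F(x^\pm)=\frac18\sum_{i,j}|Q_{ij}|v_iv_j>0$.

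The update map $\Psi$ is smooth near $x^\pm$. For $i\in Z$ we have $(Q^+v)_i=(Q^-v)_i>0$, and the sign pattern gives

$$\frac{a_i(x^\pm)}{b_i(x^\pm)}=\frac{1\mp\sigma_i/2}{1\pm\sigma_i/2}.$$

Thus $\Psi(x^\pm)=x^\mp$.

For $j\notin Z$, row $j$ of the Jacobian of $\Psi^2$ at $x^+$ is the $j$th unit row times a number in $[0,1)$. Let $\mathcal E$ be the generalized eigenspace of this Jacobian for the eigenvalues of modulus less than one. By the form of these rows, $\mathcal E$ projects onto the whole space of coordinates outside $Z$.

The stable manifold theorem (Hirsch et al. [1977], Section 5) requires neither invertibility nor the absence of eigenvalues on the unit circle. It provides a $C^1$ manifold through $x^+$, tangent to $\mathcal E$, whose points converge to $x^+$ under $\Psi^2$. Take a curve in this manifold whose tangent at $x^+$ is positive outside $Z$. It contains a point $y^0>0$, and from that point $F(y^{2k})\to F(x^+)>F^*$. ■

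## 4. RATE OF CONVERGENCE

Assumptions 1–3 hold throughout this section. Let $e^k=y^k-y^*$, and partition the indices into

$$B=\{i:y_i^*>0\},\qquad J=\{i:g_i^*>0\},\qquad T=\{i:y_i^*=g_i^*=0\}.$$

The set $T$ lists the weakly active constraints. A minimizer is *strictly complementary* if its set $T$ is empty. Put $\beta_i=0$ for $i\notin T$, and

$$\beta_i=a_i(y^*)=b_i(y^*)=\tfrac12\Big(|h_i|+\sum_j|Q_{ij}|y_j^*\Big),\qquad i\in T. \tag{11}$$

Split $T$ into $T^+$, where $\beta_i>0$, and $T^0$, where $\beta_i=0$. For $i\in T^0$ we have $h_i=0$ and $Q_{iB}=0$.

The rate is governed by the *tangent problem*

$$\mathcal P_Q(T,J):\qquad\min_z\ \Phi(z)=\tfrac12z^\top Qz-\sum_{i\in T}\beta_iz_i\quad\text{s.t.}\quad z_T\ge0,\ z_J=0.$$

All of its minimizers have the same $Qz$ and satisfy $z^\top Qz=\sum_{i\in T}\beta_iz_i$. This value is positive if $\beta_T\ne0$, because $\Phi$ then takes negative values on the feasible set.

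### 4.1 The Leading Term

**Lemma 4.1.** If $\beta=0$, then $E_{k+1}\le qE_k$ for some $q<1$. In all cases $y_J^k$ decays geometrically, and

$$E_k=O(k^{-2}),\qquad\|e^k\|\le\sum_{j\ge k}\|d^j\|=O(k^{-1}),\qquad d^k_{T^+}=O(k^{-2}). \tag{12}$$

**Proof.** By (10) and (5), $\|e^k\|^2\le CE_k$ and $\|y_J^k\|\le CE_k$. The coordinates in $B$ are bounded away from zero, and $b_i(y^k)\le\beta_i+C\|e^k\|$ on $T$. Thus

$$e^{k\top}K(y^k)e^k=\sum_{i\in B}\frac{b_i(y^k)}{y_i^k}(e_i^k)^2+\sum_{i\notin B}b_i(y^k)y_i^k\le CE_k+\beta^\top e^k.$$

Convexity, the Cauchy–Schwarz inequality and (7) give

$$E_k^2\le(e^{k\top}g^k)^2\le c^{-1}(E_k-E_{k+1})(CE_k+\beta^\top e^k).$$

If $\beta=0$, this is a linear rate. In general it gives $E_k-E_{k+1}\ge E_k^{3/2}/C$. So $E_k^{-1/2}$ increases by at least a constant at each step, and $E_k=O(k^{-2})$. The second estimate in (12) follows from (10).

On $T^+$, both $y_i^k$ and $g_i^k$ are $O(1/k)$ and $b_i(y^k)\to\beta_i>0$, which gives the third. On $J$, the ratio in (3) tends to $1-g_i^*/b_i(y^*)<1$. ■

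**Lemma 4.2.** The sequence $z^k=ke^k$ is bounded, and each of its limit points minimizes $\mathcal P_Q(T,J)$.

**Proof.** Boundedness follows from (12). Let $\eta^k=Qz^k-\beta=\nabla\Phi(z^k)$. For $i\notin J$ we have $\eta_i^k=kg_i^k-\beta_i$, so

$$z_i^{k+1}-z_i^k=kd_i^k+e_i^{k+1}=-(D_k)_{ii}(\eta_i^k+\theta_i^k),\qquad\theta_i^k=\beta_i-\frac{e_i^{k+1}}{(D_k)_{ii}}. \tag{13}$$

On $B$, $(D_k)_{ii}$ is bounded away from zero and $\beta_i=0$. On $T$, (3) gives $\theta_i^k=\beta_i-a_i(y^k)$. In both cases $\theta_i^k=O(1/k)$.

Let $p^k$ equal $\eta^k+\theta^k$ outside $J$ and zero on $J$. Expand $\Phi$, and use Lemma 3.1, the geometric decay of $z_J^k$ and Young's inequality. This gives

$$\Phi(z^{k+1})-\Phi(z^k)\le-\tfrac c2\,p^{k\top}D_kp^k+O(k^{-2}).$$

Since $\Phi(z^k)$ is bounded, we obtain

$$\sum_k\sum_{i\notin J}(D_k)_{ii}(\eta_i^k)^2<\infty. \tag{14}$$

Next, apply Lemma 3.2 with $S=B\cup T^0$ on the interval $k\le j<k'$. On $S$ we have $\eta_i^j=jg_i^j$, so (14) gives $P=o(k^{-2})$. By Lemma 4.1, $\ell_{S^c}\le C(k'-k)/k^2$. Since $z^{k'}-z^k=k(y^{k'}-y^k)+(k'-k)e^{k'}$, it follows that

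$$\|z^{k'}-z^k\|\le o(1)+C(k'-k)/k \tag{15}$$

as $k\to\infty$, uniformly in $k'\ge k$.

Consider the residual

$$\nu_k=\sum_{i\in B}(\eta_i^k)^2+\sum_{i\in T}z_i^k(\eta_i^k)^2.$$

On $T$ we have $(D_k)_{ii}\ge z_i^k/(Ck)$, so (14) implies $\sum_k\nu_k/k<\infty$. The residual is a fixed polynomial in the bounded vector $z^k$. If $\nu_k\ge2\epsilon>0$ for arbitrarily large $k$, then (15) keeps it above $\epsilon$ on the intervals $[k,(1+\epsilon')k]$ for a fixed $\epsilon'>0$. This contradicts summability. Hence $\nu_k\to0$.

Every limit point $z$ therefore satisfies $z_J=0$, $z_T\ge0$ and $Q_{SS}z_S=\beta_S$, where now $S=B\cup\{i\in T:z_i>0\}$. As $z$ vanishes outside $S$, these equations determine $Qz$ from $S$. So the bounded sequence $Qz^k$ has finitely many limit points. Its increments tend to zero by (15), so it converges, and $\eta^k$ has a limit $\eta$.

If $\eta_i<0$ for some $i\in T$, then (13) shows that the positive sequence $z_i^k$ eventually increases. This contradicts $\nu_k\to0$. Thus $\eta_T\ge0$, and every limit point satisfies the KKT conditions of $\mathcal P_Q(T,J)$. ■

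**Theorem 2.** Let Assumptions 1–3 hold and let $y^0>0$.

(a) If $\beta=0$, then $E_k$ and $\|y^k-y^*\|$ decay geometrically.

(b) If $\beta\ne0$, then $\mathcal P_Q(T,J)$ has a minimizer $z^*$, and

$$k\,Q(y^k-y^*)\to Qz^*\ne0,\qquad k^2\big(F(y^k)-F^*\big)\to\tfrac12\beta^\top z^*>0.$$

(c) If (2) has a strictly complementary minimizer, then case (a) occurs. If $h$ has no zero entry, the converse also holds.

(d) If (1) is strictly feasible or $h$ has no zero entry, then the support of $y^*$ contains the support of every minimizer.

**Proof.** Part (a) follows from Lemma 4.1 and (10). Part (b) follows from Lemma 4.2, because (5) gives $k^2E_k=\frac12z^{k\top}Qz^k+o(1)$.

Let $\bar y$ be any minimizer of (2), and put $w=\bar y-y^*$. Then $Qw=0$, and $tw$ is feasible for the tangent problem for every $t\ge0$. That problem has a minimum by Lemma 4.2, and $\Phi(tw)=-t\beta^\top\bar y$. Hence $\bar y_{T^+}=0$.

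If $\bar y$ is strictly complementary, this forces $T^+=\emptyset$, that is, $\beta=0$. If $h$ has no zero entry, then $T=T^+$ by (11), so $\beta=0$ means that $y^*$ is strictly complementary. This proves (c), and also (d) when $h$ has no zero entry.

In general, $w$ is supported on $B\cup T^0$, and $Q_{BT^0}=0$. Therefore $\bar y_{T^0}$, extended by zeros, is a nonnegative null vector of $Q$ orthogonal to $h$. Under strict feasibility such a vector is zero, as shown in Section 2.3. ■

**Remark:** In case (b), $k\,(U(y^k)-U(y^*))$ converges to $\xi=-\mathcal Q^{-1}V^\top z^*$. By the KKT conditions, $\xi$ minimizes $\xi^\top\mathcal Q\xi$ subject to $V_B\xi=0$ and $V_T\xi\le-\beta_T$. To first order, PQP thus returns the optimal control for the problem whose weakly active constraints are tightened by $\beta_i/k$. The extrapolation $2U(y^{2k})-U(y^k)$ has error $o(1/k)$.

### 4.2 The Full Expansion

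The tangent problem may itself be degenerate, and then the construction repeats. Suppose $\beta_T>0$, and set $T_1=T$, $J_1=J$. While $T_m\neq\emptyset$, let $z^{(m)}$ be a minimizer of $\mathcal P_Q(T_m,J_m)$ with the largest support in $T_m$, and put

$$T_{m+1}=\{i\in T_m:z_i^{(m)}=0,\ (Qz^{(m)})_i=\beta_i\},$$
$$J_{m+1}=J_m\cup\{i\in T_m:(Qz^{(m)})_i>\beta_i\}.$$

When these minimizers exist, we call $z^{(1)},\dots,z^{(M)}$, with $T_{M+1}=\emptyset$, a *tangent sequence* for $(Q,T,J)$. Each $z^{(m)}$ is nonzero on $T_m$, so $M\le|T|$. The number $M$, the index sets and the nonzero vectors $Qz^{(m)}$ do not depend on the choices made. We use the same terms for other positive semidefinite matrices.

Define $L_{-1}(t)=\exp t$, $L_m=\log L_{m-1}$, $\Lambda_0=1$ and $\Lambda_m=L_0L_1\cdots L_{m-1}$. Thus $\Lambda_1(t)=t$ and $\Lambda_2(t)=t\log t$. In general,

$$t\,\Lambda_m(\log t)=\Lambda_{m+1}(t),\qquad L_{m-1}(\log t)=L_m(t). \tag{16}$$

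**Lemma 4.3.** Let $A\succeq0$, let $(B,J,T)$ be any partition of its indices, and let $\Delta$ be a positive diagonal matrix indexed by $B$. Let $\Pi$ be the orthogonal projector onto $\ker A_{BB}$. There are $\Sigma\succeq0$ and a linear map $\mathcal L$ such that $(\mathcal Lu)_T=u$, $(\mathcal Lu)_J=0$, $(\mathcal Lu)^\top A\mathcal Lu=u^\top\Sigma u$, and, for every vector $e$,

$$(Ae)_T=\Sigma e_T+O\big(\|(Ae)_B\|+\|e_J\|\big), \tag{17}$$

$$e=\mathcal Le_T+O\big(\|(Ae)_B\|+\|e_J\|+\|\Pi\Delta e_B\|\big). \tag{18}$$

Moreover, for $\beta_T>0$, $\mathcal L$ maps every tangent sequence for $(\Sigma,T,\emptyset)$ to one for $(A,T,J)$.

**Proof.** Solve $A_{BB}\Gamma=A_{BT}$ column by column, taking the solution of least $\Delta$-norm. Then $\Pi\Delta\Gamma=0$. Put $\Sigma=A_{TT}-A_{TB}\Gamma$ and $(\mathcal Lu)_B=-\Gamma u$. Then $(A\mathcal Lu)_B=0$ and $(A\mathcal Lu)_T=\Sigma u$.

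Equation (17) follows from $(Ae)_T-\Gamma^\top(Ae)_B=\Sigma e_T+O(\|e_J\|)$. For (18), evaluate the injective linear map $\xi\mapsto(A_{BB}\xi,\Pi\Delta\xi)$ at $\xi=e_B+\Gamma e_T$.

Finally, among vectors with $z_J=0$ and $z_T=u$, the form $z^\top Az$ is minimized at $\mathcal Lu$. So eliminating the free variables $z_B$ turns each tangent problem for $A$ into the corresponding one for $\Sigma$. ■

**Lemma 4.4.** Let $A\succeq0$ and $\beta>0$, and suppose that $f(x)=\frac12x^\top Ax-\beta^\top x$ attains its minimum over $x\ge0$. Let $x(t)>0$ be locally Lipschitz on a half-line and satisfy, almost everywhere,

$$\beta_i\frac{d}{dt}\log x_i=\beta_i-(Ax)_i+O(\exp(-\delta_0t)) \tag{19}$$

for some $\delta_0>0$. Then $x(t)$ converges to a minimizer $x^*$ of largest support. If $(B,J,T)$ is the partition defined by $x^*$, there are $\delta\in(0,1]$ and a tangent sequence for $(A,T,J)$, of length $M\ge0$, such that

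$$x(t)=x^*+\sum_{m=1}^M\frac{z^{(m)}}{\Lambda_m(t)}+O\Big(\frac1{\Lambda_M(t)L_{M-1}(t)^\delta}\Big).$$

The proof is in the Appendix. Note that $x^*$ followed by the $z^{(m)}$ is a tangent sequence for $A$ with $T_1$ the set of all indices and $J_1=\emptyset$.

**Theorem 3.** Let Assumptions 1–3 hold and let $y^0>0$. Suppose that $T\ne\emptyset$ and that $\beta_i>0$ for all $i\in T$. The latter condition is automatic if $h$ has no zero entry. Then there are $\delta>0$ and a tangent sequence for $(Q,T,J)$, with $1\le M\le|T|$, such that

$$y^k=y^*+\frac{z^{(1)}}k+\frac{z^{(2)}}{k\log k}+\dots+\frac{z^{(M)}}{\Lambda_M(k)}+O\Big(\frac1{\Lambda_M(k)L_{M-1}(k)^\delta}\Big).$$

**Proof.** We have $g_B^k=(Qe^k)_B\in\operatorname{range}Q_{BB}$, so (9) applies with $S=B$. There $\alpha_k\ge\rho_k^2/C$, and $d^k_{B^c}=O(k^{-2})$ by Lemma 4.1. Thus $\rho_{k+1}\le q\rho_k+O(k^{-2})$ for some $q<1$, and $g_B^k=O(k^{-2})$.

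Apply Lemma 4.3 with $A=Q$ and $\Delta=\operatorname{diag}(b_i(y^*)/y_i^*)_{i\in B}$. Since $\Pi K(y^j)_{BB}d_B^j=-\Pi g_B^j=0$, the estimates (12) give

$$\Pi\Delta e_B^k=\sum_{j\ge k}\Pi\big(K(y^j)_{BB}-\Delta\big)d_B^j=O(k^{-2}).$$

Put $u^k=ky_T^k$, which is bounded. Equations (17) and (18) become

$$g_T^k=\Sigma u^k/k+O(k^{-2}),\qquad e^k=\mathcal Lu^k/k+O(k^{-2}). \tag{20}$$

For $i\in T$ we have $b_i(y^k)=\beta_i+O(1/k)$. Therefore

$$\log\frac{u_i^{k+1}}{u_i^k}=\log\Big(1+\frac1k\Big)+\log\Big(1-\frac{g_i^k}{b_i(y^k)}\Big)=\frac{\beta_i-(\Sigma u^k)_i}{k\beta_i}+O(k^{-2}).$$

Interpolate $\log u^k$ linearly between the times $t=\log k$. The spacing is $1/k+O(k^{-2})$, and $u$ varies by $O(1/k)$ on each piece. So the interpolant satisfies (19) with the data $(\Sigma,\beta_T)$ and $\delta_0=1$. The corresponding function $f$ attains its minimum, by Lemma 4.2 and elimination of $z_B$.

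Lemma 4.4 now expands $u^k$ in the variable $\log k$. Substitute this expansion into (20), and use (16) and the last statement of Lemma 4.3. The error $O(k^{-2})$ is absorbed because $\delta\le1$. ■

## 5. CASE STUDY

### 5.1 Example I: A State-Constrained Integrator

Consider $x_{t+1}=x_t+U_t$ with $x_0=0$ and horizon $N\ge2$. Minimize $\frac12\sum_{t=0}^{N-1}U_t^2$ subject to $x_t\ge1$ for $1\le t\le N$. The dual data and the control are

$$Q_{ij}=\min(i,j),\qquad h=-\mathbf 1,\qquad U_t(y)=\sum_{i>t}y_i.$$

Since $Q\succ0$, Assumption 3 holds for every $r\ge0$. Write $\mathbf 1_S$ for the indicator vector of $S$. The solution is $y^*=\mathbf 1_{\{1\}}$, with $g^*=0$, $T=\{2,\dots,N\}$ and $\beta=\mathbf 1_T$.

Since $Q(\mathbf 1_{\{m+1\}}-\mathbf 1_{\{m\}})=\mathbf 1_{\{m+1,\dots,N\}}$, the tangent sequence is

$$z^{(m)}=\mathbf 1_{\{m+1\}}-\mathbf 1_{\{m\}},\qquad m=1,\dots,N-1.$$

Thus $M=|T|$, and the bound in Theorem 3 is attained. For every shift and every positive start, $E_k\sim1/(2k^2)$ and $U_t(y^k)\sim1/\Lambda_t(k)$ for $1\le t\le N-1$. For example, if $N\ge4$,

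$$U_1\sim\frac1k,\qquad U_2\sim\frac1{k\log k},\qquad U_3\sim\frac1{k\log k\,\log\log k}.$$

A linear rate for (3) therefore needs a nondegeneracy hypothesis, even when $Q\succ0$ and the primal problem is strictly feasible.

### 5.2 Example II: A Two-Sided Input Bound

For a scalar control with $\mathcal Q=1$ and an upper and a lower bound, $Q=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. With $r=0$, the vector $v=(1,1)^\top$ is undamped, so the majorization used by Brand et al. [2011] fails. The number $h^\top v$ is the width of the admissible interval, and Theorem 1 gives convergence whenever this width is positive. If $h=0$, the update merely exchanges $y_1$ and $y_2$.

## 6. CONCLUSIONS AND FUTURE WORK

We characterized the shifts for which PQP converges for all feasible data. Under Assumptions 1–3 we showed that the rate is either linear or exactly of order $k^{-2}$ in the objective. When $\beta_T>0$, we also obtained a finite expansion of the iterates in iterated logarithms.

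Three questions remain. Our rates are asymptotic and do not bound the length of the transient. Theorem 1 does not classify the individual vectors $h$ that violate Assumption 3. Finally, when $\beta$ vanishes on part of $T$ only, we have identified the leading term of the control error but not the later terms.

## 7. APPENDIX

**Proof of Lemma 4.4.** We use induction on the dimension. Write $g=Ax-\beta$, and let $\omega$ denote any term that decays exponentially in $t$. Derivatives are taken almost everywhere, and $c$ denotes positive constants.

*Step 1: the limit.* For a minimizer $\bar x$, let

$$H=\sum_i\beta_i\big(x_i-\bar x_i-\bar x_i\log(x_i/\bar x_i)\big)\ge0,$$

omitting the logarithmic term when $\bar x_i=0$. We have $\|x-\bar x\|\le C(1+H)$. Convexity and (19) give

$$\dot H\le-\big(f(x)-f(\bar x)\big)+C(1+H)\exp(-\delta_0t).$$

Hence $H$ is bounded and convergent, and $f(x(t))-f(\bar x)$ is integrable. So $x(t)$ is bounded, and some minimizer $x^*$ is a limit point. Taking $\bar x=x^*$ gives $H\to0$, and therefore $x(t)\to x^*$.

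For arbitrary $\bar x$, boundedness of $H$ keeps $x_i(t)$ away from zero on the support of $\bar x$. Thus $x^*$ has the largest support. Also $x^*\ne0$ because $\beta>0$, so $T$ is a proper subset of the indices.

*Step 2: decay.* By (19), $x_J=\omega$ and $\dot x_J=\omega$. Put $e=x-x^*$, and apply Lemma 4.3 with $\Delta=\operatorname{diag}(\beta_i/x_i^*)_{i\in B}$.

If $u\ge0$ and $u^\top\Sigma u=0$, then $x^*+\epsilon\mathcal Lu$ is a minimizer for small $\epsilon>0$. Step 1 then forces $u=0$. Consequently

$$u^\top\Sigma u\ge c\|u\|^2\qquad\text{for all }u\ge0. \tag{21}$$

Let $s=\beta_T^\top x_T$ and $\rho=(g_B^\top A_{BB}^\dagger g_B)^{1/2}$. Here $g_B=(Ae)_B$ lies in the range of $A_{BB}$, and $x_B$ is bounded away from zero. From (19), (17) and (21),

$$\dot s\le-cs^2+Cs\rho+\omega,\qquad\dot\rho\le-c\rho+Cs(s+\rho)+\omega. \tag{22}$$

If $T=\emptyset$, then $\rho=\omega$. Hence $\dot x=\omega$ and $e=\omega$, which is the claim with $M=0$. This also covers dimension one.

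Otherwise, fix $\mu>0$ with $\mu C\le c/2$. Since $s,\rho\to0$, the function $G=s+\mu\rho$ satisfies $\dot G\le-c'G^2+\omega$ for some $c'>0$ and all large $t$. Comparison with a large multiple of $1/t$ gives $G=O(1/t)$. The second inequality in (22) then gives $\rho=O(t^{-2})$. It follows that $\dot x_B=O(t^{-2})$ and $e_B=O(1/t)$.

*Step 3: reduction.* For $w\in\ker A_{BB}$ we have $w^\top g_B=0$. Integrating (19) from $t$ to infinity yields

$$\sum_{i\in B}w_i\beta_i\log(x_i/x_i^*)=\omega.$$

Thus $\Pi\Delta e_B=O(\|e_B\|^2)+\omega=O(t^{-2})$. By (17) and (18),

$$g_T=\Sigma x_T+O(t^{-2}),\qquad e=\mathcal Lx_T+O(t^{-2}). \tag{23}$$

*Step 4: induction.* Put $\tau=\log t$ and $u(\tau)=t\,x_T(t)$. By (19) and (23),

$$\beta_i\frac{d}{d\tau}\log u_i=\beta_i-(\Sigma u)_i+O(\exp(-\tau)).$$

By (21), the function $\frac12u^\top\Sigma u-\beta_T^\top u$ attains its minimum over $u\ge0$. The induction hypothesis therefore expands $u(\tau)$. Substitute this expansion into $e=\mathcal Lu(\log t)/t+O(t^{-2})$. Equation (16) and the last statement of Lemma 4.3 give the claim. ■

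## REFERENCES

Brand, M. and Chen, D. (2011). Parallel quadratic programming for image processing. In *Proc. 18th IEEE International Conference on Image Processing*, 2261–2264.

Brand, M., Shilpiekandula, V., Yao, C., Bortoff, S.A., Nishiyama, T., Yoshikawa, S., and Iwasaki, T. (2011). A parallel quadratic programming algorithm for model predictive control. In *Preprints of the 18th IFAC World Congress*, Milano.

Chen, H. and So, A.M.-C. (2026). On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035.

Di Cairano, S. and Brand, M. (2013). On a multiplicative update dual optimization algorithm for constrained linear MPC. In *Proc. IEEE Conference on Decision and Control*.

Di Cairano, S., Brand, M., and Bortoff, S.A. (2013). Projection-free parallel quadratic programming for linear model predictive control. *International Journal of Control*, 86(8), 1367–1385.

Eggermont, P. (1990). Multiplicative iterative algorithms for convex programming. *Linear Algebra and its Applications*, 130, 25–42.

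Güntürk, C.S. and Thao, N.T. (2019). Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. Preprint.

Han, J., Han, L., Neumann, M., and Prasad, U. (2009). On the rate of convergence of the image space reconstruction algorithm. *Operators and Matrices*, 3(1), 41–58.

Hirsch, M.W., Pugh, C.C., and Shub, M. (1977). *Invariant Manifolds*. Lecture Notes in Mathematics 583, Springer.

Hofbauer, J. and Sigmund, K. (1998). *Evolutionary Games and Population Dynamics*. Cambridge University Press.

Lyubich, Y.I., Maistrovskii, G.D., and Ol'khovskii, Y.G. (1980). Selection-induced convergence to equilibrium in a single-locus autosomal population. *Problems of Information Transmission*, 16, 66–75.

Sha, F., Lin, Y., Saul, L.K., and Lee, D.D. (2007). Multiplicative updates for nonnegative quadratic programming. *Neural Computation*, 19(8), 2004–2031.

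Soudry, D., Hoffer, E., Nacson, M.S., Gunasekar, S., and Srebro, N. (2018). The implicit bias of gradient descent on separable data. *Journal of Machine Learning Research*, 19(70), 1–57.

Tseng, P., Bomze, I.M., and Schachinger, W. (2011). A first-order interior-point method for linearly constrained smooth optimization. *Mathematical Programming*, 127, 399–424.

Xiao, X. and Chen, D. (2014). Multiplicative iteration for nonnegative quadratic programming. arXiv:1406.1008.
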